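\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\match}{\operatorname{match}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\SMP}{\textsc{Sub-$k$-MP}}
\newcommand{\MSMP}{\textsc{Mon-Sub-$k$-MP}}
\newcommand{\SSMP}{\textsc{Sym-Sub-$k$-MP}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\title{Tight NP-Hardness for Submodular Partitioning\\ of Explicit Matroids}
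\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of splitting a ground set into $k$ non-empty parts so as to minimize the sum of the values of a submodular function on the parts. In the value oracle model the best possible approximation factor is $4/3$ for monotone functions and $2$ for symmetric ones. The lower bounds, due to Santiago, do not apply when the function is given by a graph or a matrix.

We show that beating $4/3$ is NP-hard for the rank function of an explicitly given matroid, and that beating $2$ is NP-hard for its connectivity function. Both results follow from one gap theorem: it is NP-hard to tell a matroid that is \emph{exactly uniform} from one that is almost a direct sum of many equal parts. Our matroids are given by bipartite graphs. Under randomized reductions the two factors are also optimal for partitioning the columns of a binary or rational matrix. The gap theorem further answers a question of Hardt and Moitra on the hardness of robust subspace recovery.
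\end{abstract}

\section{Introduction}

A set function $f:2^V\to\R$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. Algorithms usually access $f$ through a value oracle, and lower bounds are usually proved by hiding a set behind that oracle. In applications, however, $f$ comes with a description, and an algorithm is free to inspect it. We ask whether this helps for the following problem.

\textsc{Submodular $k$-Multiway Partitioning}: given a non-negative submodular function $f$ on a set $V$ of size $n$ and an integer $k$, solve
\[
(\mbox{\SMP})\qquad \min\ \sum_{i=1}^k f(S_i):\ S_1\uplus\cdots\uplus S_k=V \mbox{ and } S_i\ne\emptyset \mbox{ for all } i\in[k].
\]
We write \MSMP{} when $f$ is monotone, and \SSMP{} when $f(S)=f(V\setminus S)$ for all $S$. A matroid gives an example of each kind: its rank function $r$, and its \emph{connectivity function} $c_r(S)=r(S)+r(V\setminus S)-r(V)$.

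Santiago \cite{San} proved that polynomially many queries cannot beat $4/3$ for \MSMP{} or $2$ for \SSMP{}. His proofs use a construction of Svitkina and Fleischer \cite{SF}, which in its monotone form is the pair
\begin{equation}\label{eq:pair}
f_0(S)=\min\Big\{|S|,\frac n2\Big\},\qquad
f_R(S)=\min\Big\{|S|,\frac n2,\ \beta+|S\cap R|,\ \beta+|S\setminus R|\Big\}.
\end{equation}
Here $R$ is a hidden half of $V$ and $\beta=(1+\epsilon)n/4$. He pointed out that no hardness of approximation seemed to be known under $P\ne NP$. He also explained why the reduction from \textsc{Graph-$k$-Cut}, which makes \MSMP{} NP-hard, does not preserve approximation factors.

Chandrasekaran and Wang \cite{CW} later gave a $4/3$-approximation for \MSMP{}. They highlighted a concrete special case: split the columns of a matrix into $k$ non-empty groups of minimum total rank. To our knowledge, even a PTAS for this case had not been ruled out. We show that $4/3$ is optimal for it, by turning the indistinguishability of the pair \eqref{eq:pair} into an NP-hardness statement about matroids.

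\subsection{Related work}\label{sec:related}

Throughout, $k$ is part of the input. Zhao et al.\ \cite{ZNI} gave a $(2-2/k)$-approximation for the monotone and symmetric problems, and \cite{CW} improved the monotone factor to $4/3$. Versions with terminals and with matroid constraints are studied in \cite{BCJ,BCKS}.

\underline{For explicit functions}, Manurangsi \cite{Man} proved $(2-\epsilon)$-hardness of \textsc{Graph-$k$-Cut} under the Small Set Expansion Hypothesis (SSEH). Dobzinski and Vondr\'ak \cite{DV} turned oracle bounds for submodular maximization into hardness under $NP\ne RP$. Their method may adapt to \eqref{eq:pair}, but the functions it produces are evaluated by running a list decoder and are not given by graphs or matrices. The exact problems of recognizing concentrators \cite{BKVPY} and point sets in general position \cite{Kha} are coNP-hard. These amount to testing whether a matroid is uniform, and our main theorem is a gap version of that question.

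\underline{For expansion problems}, Khot \cite{Kho} and Khot and Saket \cite{KS} proved hardness of approximation assuming that NP has no subexponential algorithms. A recent preprint of OpenAI \cite{OAI} shows that uniform sparsest cut is NP-hard to approximate within any constant, and Bonnet \cite{Bon} obtains constant-factor hardness for treewidth and related parameters. The main theorem of \cite{OAI}, as stated, does not bound the size of the sparse side from below, whereas we need a balanced partition. We therefore prove a balanced gap for hypergraphs directly (Theorem~\ref{thm:hyper}), using a key idea from \cite{OAI}. Such a gap may also be extractable from those two works, and we regard it as a tool.

\subsection{Our contributions}

Call the two sides of a bipartite graph \emph{rows} and \emph{columns}. For a set $Z$ of columns, let $\match(Z)$ be the size of a maximum matching from $Z$ to the rows. If the column set is $V\uplus C$, then
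\[
r(S)=\match(S\cup C)-\match(C)\qquad (S\subseteq V)
\]
is the rank function of a matroid on $V$. Matroids of this form are called \emph{gammoids}. We always assume that they are given by the bipartite graph and the set $C$.

\begin{theorem}\label{thm:mon}
For every $\epsilon>0$, it is NP-hard to approximate \MSMP{} within $\frac43-\epsilon$ when $f$ is the rank function of a gammoid. Unless $NP\subseteq BPP$, this factor is also unattainable in polynomial time for the column rank function of a given matrix over $\F_2$ or over $\Q$.
\end{theorem}

\begin{theorem}\label{thm:sym}
The same statements hold for \SSMP{} with factor $2-\epsilon$, when $f$ is the connectivity function of the matroid.
\end{theorem}

Both factors are tight; see Table~\ref{tab}. They follow from our main result.

\begin{theorem}\label{thm:main}
Fix an integer $m\ge2$, a rational $\rho\in(0,1)$, and $\epsilon>0$. Given a gammoid of rank $\rho n$ on a set $V$ of $n$ elements, it is NP-hard to distinguish between the following cases.
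\begin{itemize}
\item \textsc{Yes}: $V$ has a partition into sets $V_1,\dots,V_m$ of size $n/m$ with $r(V_i)\le\rho|V_i|+\epsilon n$ for all $i$.
\item \textsc{No}: $r(S)=\min\{|S|,\rho n\}$ for every $S\subseteq V$.
\end{itemize}
\end{theorem}

For $m=2$ and $\rho=1/2$, and after rescaling $\epsilon$, this says that it is NP-hard to decide whether $r=f_0$ or $r\le f_R$ for some $R$. The \textsc{No} case has no error term. The error term in the \textsc{Yes} case is needed, because submodular minimization finds a proper non-empty set with $r(S)\le\rho|S|$ whenever one exists.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \MSMP & \SSMP\\ \hline
Approximation & $4/3$ \cite{CW} & $2-2/k$ \cite{ZNI}\\ \hline
Oracle hardness & $4/3-\epsilon$ \cite{San} & $2-\epsilon$ \cite{San}\\ \hline
Explicit functions, known & NP-hard exactly \cite{ZNI,San} & $2-\epsilon$ under SSEH \cite{Man}\\ \hline
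This paper & $4/3-\epsilon$, NP-hard & $2-\epsilon$, NP-hard\\ \hline
\end{tabular}
\caption{Our partitioning results and the closest earlier bounds.}
\label{tab}
\end{table}

Theorem~\ref{thm:main} also has consequences outside partitioning. Hardt and Moitra \cite{HM} showed, under a general position condition, how to find a subspace of relative dimension $\delta$ that contains more than a $\delta$ fraction of a given point set. They proved a matching lower bound under SSEH, and asked for hardness under a standard assumption. We obtain this for every $\delta$.

\begin{corollary}\label{cor:rsr}
Fix $\delta,\epsilon\in(0,1)$. Unless $NP\subseteq BPP$, no polynomial-time algorithm, given points in $\Q^d$, distinguishes between the following cases.
\begin{itemize}
\item Some linear subspace of dimension at most $\delta d$ contains a $(1-\epsilon)\delta$ fraction of the points.
\item Every $d$ of the points are linearly independent, and every linear subspace of dimension at most $\delta d$ contains at most an $\epsilon\delta$ fraction of them.
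\end{itemize}
\end{corollary}

The \emph{path-width} of a matroid is the minimum, over all orderings of $V$, of the largest value of $c_r$ on a prefix. For a matrix it is the trellis complexity of the code that the matrix generates. It never exceeds $n/2$, and computing it is NP-hard \cite{Kas}.

\begin{corollary}\label{cor:pw}
Fix $\epsilon>0$. Unless $NP\subseteq BPP$, no polynomial-time algorithm distinguishes binary matrices with $n$ columns and path-width at most $\epsilon n$ from those with path-width at least $(\frac12-\epsilon)n$.
\end{corollary}

Section~\ref{sec:apps} derives these results from Theorem~\ref{thm:main}. Sections~\ref{sec:matroid}--\ref{sec:pcp} prove that theorem through three reductions, presented from last to first. Apart from textbook results, the proof relies only on a standard fact about algebraic geometry codes (Fact~\ref{fact:ag}).

\section{Hardness results for explicit matroids}\label{sec:apps}

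To pass from gammoids to matrices we use the following claim, proved in Section~\ref{sec:matrix}.

\begin{claim}\label{cl:matrix}
For the instances $r$ constructed for Theorem~\ref{thm:main}, a randomized polynomial-time algorithm outputs, with probability at least $2/3$, a rational matrix whose column rank function is $r$, and a matrix over $\F_2$ whose column rank function $r'$ satisfies $|r'(S)-r(S)|\le\epsilon n$ for all $S$.
\end{claim}

\subsection{Inapproximability factors of $4/3$ and $2$}

Take an instance $r$ of Theorem~\ref{thm:main} with $m=2$ and $\rho=1/2$. As in \cite{San}, set $k=n/2+1$. Let $r'$ be any matroid rank function on $V$ that is within $\epsilon n$ of $r$ on every set.

\begin{claim}\label{cl:gap}
In the \textsc{Yes} case the optimum of \SMP{} is at most $(\frac34+2\epsilon)n$ for $f=r'$, and at most $(\frac12+5\epsilon)n$ for $f=c_{r'}$. In the \textsc{No} case it is at least $(1-9\epsilon)n$ for both functions.
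\end{claim}
\begin{proof}
In the \textsc{Yes} case take $V_1$ as one part and split $V_2$ into singletons. A singleton costs at most $1$ under either function. Moreover $r'(V_1)\le n/4+2\epsilon n$ and $c_{r'}(V_1)\le c_r(V_1)+3\epsilon n\le5\epsilon n$.

In the \textsc{No} case, every part of a feasible solution has at most $n/2$ elements. Keep merging two parts as long as the merged part has at most $n/2$ elements. By subadditivity this does not increase the cost. At the end any two parts have more than $n/2$ elements together, so at most three parts remain. For $|S|\le n/2$ we have $r(S)=c_r(S)=|S|$, and hence $f(S)\ge|S|-3\epsilon n$. The bound follows by summing over the remaining parts.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:mon} and~\ref{thm:sym}]
The ratios in Claim~\ref{cl:gap} tend to $4/3$ and $2$ as $\epsilon\to0$. Use $r'=r$ for gammoids, and Claim~\ref{cl:matrix} for matrices.
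\end{proof}

\subsection{Subspace recovery and path-width}

\begin{proof}[Proof of Corollary~\ref{cor:rsr}]
Apply Theorem~\ref{thm:main} with $\rho\le\epsilon$, with $m\ge2/(\epsilon\delta)$, and with error $\epsilon\rho/(2m)$. Claim~\ref{cl:matrix} gives $n$ points spanning a space of dimension $d=\rho n$. In the \textsc{Yes} case take the union of $j=\lfloor(1-\epsilon/2)\delta m\rfloor$ parts. It contains a fraction $j/m\ge(1-\epsilon)\delta$ of the points, and its rank is at most $(j/m)(1+\epsilon/2)d\le\delta d$. In the \textsc{No} case every $d$ points are independent, so a subspace of dimension at most $\delta d$ contains at most $\delta d\le\epsilon\delta n$ of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pw}]
Take $\rho=1/2$, a large $m$, and error $1/m^2$. In the \textsc{Yes} case list the elements part by part. A union of parts has connectivity at most $\sum_i r(V_i)-r(V)\le n/m$, and adding one element changes the connectivity by at most one. So the path-width is at most $2n/m$. In the \textsc{No} case it is $n/2$. Passing to $r'$ changes either value by at most $3n/m^2$.
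\end{proof}

\section{From hypergraph cuts to matroids}\label{sec:matroid}

Consider a hypergraph with vertex set $U$, non-empty hyperedges $e$ of weight $w_e$, and a probability measure $\nu$ on $U$. Vertices of measure zero are allowed. Let $\cut(T)$ be the weight of the hyperedges meeting both $T$ and $U\setminus T$. All weights and measures in this paper are polynomially bounded rationals with a polynomially bounded common denominator. The following is proved in Section~\ref{sec:hyper}.

\begin{theorem}\label{thm:hyper}
For every $m\ge2$ and $\epsilon>0$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \textsc{Yes}: $U$ has a partition $U_1,\dots,U_m$ with $|\nu(U_i)-1/m|\le\epsilon$ and $\cut(U_i)\le\epsilon$ for all $i$.
\item \textsc{No}: $\cut(T)\ge\min\{\nu(T),1-\nu(T)\}$ for every $T\subseteq U$.
\end{itemize}
\end{theorem}

\subsection{The gammoid}

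Choose a polynomially bounded multiple $n$ of $m$ for which all the counts below are integers. Create $\rho\nu(u)n$ rows for each vertex $u$, and $w_en$ rows for each hyperedge $e$. Let $\Gamma(u)$ consist of the rows of $u$ and the rows of all hyperedges containing $u$, and put $\Gamma(T)=\bigcup_{u\in T}\Gamma(u)$. There are two kinds of columns.
\begin{itemize}
\item The set $V$ has $\nu(u)n$ columns for each vertex $u$, each with neighborhood $\Gamma(u)$.
\item The set $C$ has $w_en$ columns for each hyperedge $e$, each with neighborhood $\Gamma(e)$.
\end{itemize}
Let $V_T\subseteq V$ be the set of columns that belong to vertices of $T$.

\begin{claim}\label{cl:rank}
The rank function of this gammoid is
\[
r(S)=\min_{T\subseteq U}\Big\{|S\setminus V_T|+n\big(\rho\,\nu(T)+\cut(T)\big)\Big\}.
\]
\end{claim}
\begin{proof}
Let $Z=S\cup C$. By the deficiency form of Hall's theorem, $\match(Z)$ is the minimum of $|Z\setminus Z'|+|N(Z')|$ over $Z'\subseteq Z$. For $T\subseteq U$, let $Z_T$ consist of $S\cap V_T$ and the columns of the hyperedges contained in $T$. Then $N(Z_T)\subseteq\Gamma(T)$. Conversely, given $Z'$, let $T$ be the union of the vertices and hyperedges that its columns belong to. Then $N(Z')=\Gamma(T)$ and $Z'\subseteq Z_T$. Hence
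\[
\match(Z)=\min_T\big\{|Z\setminus Z_T|+|\Gamma(T)|\big\}.
\]
We have $|Z\setminus Z_T|=|S\setminus V_T|+|C|-n\sum_{e\subseteq T}w_e$ and $|\Gamma(T)|=n\rho\nu(T)+n\sum_{e\cap T\ne\emptyset}w_e$. So $\match(Z)$ equals $|C|$ plus the minimum in the statement. For $S=\emptyset$ that minimum is zero, which gives $\match(C)=|C|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the construction to an instance of Theorem~\ref{thm:hyper} with error $\epsilon/3$. The choices $T=\emptyset$ and $T=U$ in Claim~\ref{cl:rank} show that $r(S)\le\min\{|S|,\rho n\}$. Since $1-t+\rho t\ge\rho$ for $t\in[0,1]$, we have $r(V)=\rho n$.

Consider the \textsc{No} case. If $\nu(T)\le1/2$ then $n\cut(T)\ge|V_T|$, so the term for $T$ is at least $|S|$. If $\nu(T)>1/2$, the term is at least $n(\rho\nu(T)+1-\nu(T))\ge\rho n$. Hence the matroid is uniform.

In the \textsc{Yes} case, the choice $T=U_i$ gives $r(V_{U_i})\le(\rho/m+2\epsilon/3)n$. Move elements from the large parts to the small ones until all sizes are equal. Each part receives at most $\epsilon n/3$ elements, so its rank ends up at most $(\rho/m+\epsilon)n$.
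\end{proof}

\subsection{Rational and binary matrices}\label{sec:matrix}

\begin{proof}[Proof of Claim~\ref{cl:matrix}]
Form a matrix with an independent random entry for each edge of the bipartite graph, and zeros elsewhere. The rank of a column set $Z$ is always at most $\match(Z)$. We output the columns of $V$ modulo the span of $C$, whose rank function is $\operatorname{rank}(S\cup C)-\operatorname{rank}(C)$. So it suffices to bound $\match(Z)-\operatorname{rank}(Z)$ by $0$ over $\Q$ and by $\epsilon n$ over $\F_2$, and to do so for the sets $Z$ that can be matched entirely. There are $bn$ columns in total, where $b=1+\sum_ew_e$.

Over $\Q$, draw the entries from $\{1,\dots,4^{bn}\}$. A matchable set has a maximal minor that is a non-zero polynomial of degree at most $bn$. By the Schwartz--Zippel lemma and a union bound, all matchable sets are independent except with probability $bn2^{-bn}$.

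Over $\F_2$, use uniform bits. The columns fall into $G$ groups with equal neighborhoods, one for each vertex and each hyperedge. Neither $G$ nor $b$ depends on $n$. Put $j=\lceil(b+2)/\epsilon\rceil$, and choose $n\ge j^2G$ in the construction.

Fix a matchable set $Z$ with $z_g$ columns in group $g$. Let $M_Z$ be its submatrix and $\Delta$ the dimension of the kernel of $M_Z$. Then $2^{j\Delta}$ is the number of matrices $Q\in\F_2^{Z\times j}$ with $M_ZQ=0$. For a fixed $Q$, let $Q_g\subseteq\F_2^j$ be the span of its rows indexed by group $g$. If a row is matched to a column of group $g$, the corresponding row of $M_ZQ$ is uniform on a subspace containing $Q_g$. Different rows are independent, so
\[
\Pr[M_ZQ=0]\le\prod_g2^{-z_g\dim Q_g}.
\]
At most $\prod_g2^{z_g\dim Q_g}$ matrices $Q$ have a given tuple of spans, and there are at most $2^{j^2G}$ such tuples. Therefore $\E\,2^{j\Delta}\le2^n$, and Markov's inequality gives $\Pr[\Delta\ge\epsilon n]\le2^{-(b+1)n}$. A union bound over $Z$ leaves a failure probability of at most $2^{-n}$.
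\end{proof}

\section{From a parity test to hypergraph cuts}\label{sec:hyper}

In this section we derive Theorem~\ref{thm:hyper} from the following probabilistically checkable proof, which is constructed in Section~\ref{sec:pcp}. Property (c) plays the role of the quasi-randomness in \cite{Kho}.

\begin{theorem}\label{thm:pcp}
There are constants $\kappa\in\mathbb N$ and $\gamma>0$ such that, given a graph, one can construct in polynomial time a set $\Omega$ and two tests for functions $y:\Omega\to\{\pm1\}$. The \emph{parity test} samples $\omega_1,\dots,\omega_{27}\in\Omega$ and accepts if $\prod_iy(\omega_i)=1$. The \emph{identity test} makes $\kappa$ non-adaptive queries. Both tests use uniform sample spaces of polynomial size, each single query is uniform in $\Omega$, and the following hold.
\begin{itemize}
\item[(a)] If the graph is $3$-colorable, some $y$ passes both tests with probability one.
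\item[(b)] Otherwise every $y$ fails one of the tests with probability at least $\gamma$.
\item[(c)] For every $u:\Omega\to[-1,1]$, the queries of the parity test satisfy
\[
\sum_{\emptyset\ne I\subseteq[27],\ |I|\text{ even}}\E\prod_{i\in I}u(\omega_i)\ \le\ 2^{26}(\E u)^2+\tfrac12\E u^2 .
\]
\end{itemize}
\end{theorem}

From now on \textsc{Yes} and \textsc{No} refer to whether the graph is $3$-colorable.

\subsection{A gap for sets of literals}

As in Feige's reductions \cite{Fei}, we replace assignments by sets of \emph{literals}, that is, subsets of $\Lambda=\Omega\times\{\pm1\}$. The difficulty is that a set containing half of the literals may contain both literals at some positions and none at others. Property (c) lets us penalize this.

For $S\subseteq\Lambda$ put $x(S)=2|S|/|\Lambda|-1$. Let $\acc(S)$ be the expected number, over the identity test, of accepting answer patterns whose $\kappa$ literals all lie in $S$. Sample $\omega_1,\dots,\omega_{27}$ from the parity test, and uniform signs $z_1,\dots,z_{27}$ with product $1$. With $\eta_0=1/(4\kappa2^\kappa)$, define
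\begin{align*}
\gain(S)&=2^{26}\Pr[(\omega_i,z_i)\in S\text{ for all }i]+\eta_0\acc(S), & g_0&=1+\eta_0,\\
\loss(S)&=2^{26}\Pr[(\omega_i,-z_i)\in S\text{ for some }i], & l_0&=2^{26}-1.
\end{align*}

\begin{claim}\label{cl:lit}
In the \textsc{Yes} case some $S$ has $x(S)=0$, $\gain(S)=g_0$ and $\loss(S)=l_0$. In the \textsc{No} case every $S$ satisfies
\[
\gain(S)-g_0\le\loss(S)-l_0+2^{26}x(S)^2-\eta_0\gamma .
\]
\end{claim}
\begin{proof}
For the first statement take $S=\{(\omega,y(\omega)):\omega\in\Omega\}$, with $y$ as in (a).

For the second, write the indicator of $S$ at $(\omega,z)$ as $\frac12(1+u(\omega)+z\,y(\omega))$. Here $u$ and $y$ take values in $\{0,\pm1\}$, and exactly one of them is non-zero at each $\omega$. Then $\E u=x(S)$. Put $\theta=\E u^2$. Replace the zeros of $y$ by ones to obtain $y^*$, and let $p_1,p_2$ be the probabilities that $y^*$ fails the parity test and the identity test. Abbreviate $u_i=u(\omega_i)$ and $y_i=y(\omega_i)$.

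The product of a proper non-empty subset of the $z_i$ has mean zero. Therefore
\begin{align*}
2^{27}\Pr[\text{all }(\omega_i,z_i)\in S]&=\E\prod_i(1+u_i+z_iy_i)=\E\prod_i(1+u_i)+\E\prod_iy_i,\\
2^{27}\Pr[\text{no }(\omega_i,-z_i)\in S]&=\E\prod_i(1-u_i+z_iy_i)=\E\prod_i(1-u_i)+\E\prod_iy_i .
\end{align*}
The terms of odd degree in $u$ cancel when the two lines are added. By (c),
\[
(\gain(S)-g_0)-(\loss(S)-l_0)\le2^{26}x(S)^2+\frac\theta2+\Big(\E\prod_iy_i-1\Big)+\eta_0(\acc(S)-1).
\]
The product $\prod_iy_i$ is at most zero if $u_1\ne0$, and also if $y^*$ fails the parity test. So its mean is at most $1-\max\{\theta,p_1\}\le1-\frac34\theta-\frac14p_1$. The identity test queries a position with $u\ne0$ with probability at most $\kappa\theta$, so $\acc(S)\le1-p_2+\kappa2^\kappa\theta$. After substituting these two bounds, the multiples of $\theta$ cancel. Finally $\frac14p_1+\eta_0p_2\ge\eta_0\gamma$ by (b).
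\end{proof}

\subsection{An arbitrarily large gap for coverage functions}

A \emph{coverage function} on a set $A$ is given by a family of non-empty subsets $B\subseteq A$ with weights $w_B\ge0$, through $F(T)=\sum_{B\cap T\ne\emptyset}w_B$. The next claim is a variant of the bipartite expansion gap of \cite{KS}. The square root bound is preserved by products, and it is what Section~\ref{sec:balance} needs.

\begin{claim}\label{cl:cover}
For every constant $K$ one can construct in polynomial time a probability space $(A,\mu)$, a coverage function $F$ on $A$, and a number $\delta\le1/2$ that is bounded below in terms of $K$, with the following properties. In the \textsc{Yes} case some $R\subseteq A$ has $\mu(R)=\delta$ and $F(R)=1$. In the \textsc{No} case $F(T)\ge K\sqrt{\mu(T)/\delta}$ for all $T\subseteq A$.
\end{claim}
\begin{proof}
We first obtain some absolute constant $K_0>1$. By its definition, $\gain(S)$ is the total weight of the members contained in $S$ of a weighted family of non-empty sets of literals. Fix a rational $\eta>0$ with $2^{81}\eta^2\le\eta_0\gamma/2$. Let $A$ consist of this family, with its weights multiplied by $\eta$, together with one singleton for each literal. The singletons have equal weights summing to $2(1-\eta g_0)$. Denote the weight by $\wt$. Since $2^{26}\le\gain(\Lambda)\le2^{26}+1$, we have $2\le\wt(A)\le3$. Put $\delta=1/\wt(A)$ and $\mu=\delta\cdot\wt$.

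For non-empty $T\subseteq A$, let $S$ be the union of its members, let $x=x(S)$, and define
\[
F(T)=1+\frac\zeta2,\qquad\text{where }\ \zeta=(1-\eta g_0)x+\eta(\loss(S)-l_0).
\]
Put $F(\emptyset)=0$. This is a coverage function, because for $T\ne\emptyset$ it is a positive constant plus a positive combination of $|S|$ and $\loss(S)$.

In the \textsc{Yes} case let $R$ consist of the members of $A$ contained in the set from Claim~\ref{cl:lit}. Then $\wt(R)=1$ and $F(R)=1$. In the \textsc{No} case, Claim~\ref{cl:lit} gives
\[
\wt(T)\le(1-\eta g_0)(1+x)+\eta\gain(S)\le1+\zeta+2^{26}\eta x^2-\eta\eta_0\gamma .
\]
Since $|\zeta-x|\le2^{27}\eta$, we have $2^{26}\eta x^2\le2^{27}\eta\zeta^2+2^{81}\eta^3\le\zeta^2/4+\eta\eta_0\gamma/2$. Hence $\wt(T)\le F(T)^2-\eta\eta_0\gamma/2$. As $\wt(T)\le3$, the claim holds with $K_0^2=1+\eta\eta_0\gamma/6$.

We now take products. For $g:A\to\R_+$ let $\|g\|_F=\sum_Bw_B\max_{a\in B}g(a)$. If $F(T)\ge c\sqrt{\mu(T)}$ for all $T$, then the triangle inequality in $L^2(\mu)$ gives
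\[
\|g\|_F=\int_0^\infty F(\{g>t\})\,dt\ge c\int_0^\infty\|\mathbf 1_{g>t}\|_2\,dt\ge c\|g\|_2 .
\]
Let $F'$ on $(A',\mu')$ satisfy the same hypothesis with constant $c'$. Let $F\otimes F'$ have the sets $B\times B'$ with weights $w_Bw_{B'}$. For $g:A\times A'\to\R_+$,
\[
\|g\|_{F\otimes F'}\ge\sum_Bw_B\max_{a\in B}\|g(a,\cdot)\|_{F'}\ge c'\sum_Bw_B\max_{a\in B}\|g(a,\cdot)\|_2\ge cc'\|g\|_2 .
\]
Thus the $j$-th power of $F$ satisfies the \textsc{No} condition with $K_0^j$ and $\delta^j$. In the \textsc{Yes} case, $R^j$ has measure $\delta^j$ and value $1$. Choose $j\ge1$ with $K_0^j\ge K$.
\end{proof}

\subsection{From a small set to a balanced partition}\label{sec:balance}

To enlarge the planted set we pass to unordered tuples, an idea that goes back to Raghavendra, Steurer and Tulsiani \cite{RST}. Our analysis uses the following isoperimetric inequality, in the spirit of Talagrand's \cite{Tal}.

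\begin{claim}\label{cl:iso}
Let $G:A^L\to\{0,1\}$ be invariant under permutations of its arguments, and let $t=\E_{a\sim\mu}G(a_1,\dots,a_{L-1},a)$. For independent $a_i\sim\mu$,
\[
\operatorname{Var}G\le\sqrt L\ \E\sqrt{t(1-t)} .
\]
\end{claim}
\begin{proof}
Fix $a_{<j}=(a_1,\dots,a_{j-1})$, and consider the function
\[
D_j(a)=\E[G\mid a_{<j},\,a_j=a]-\E[G\mid a_{<j}].
\]
Let $s_j$ be its $L^2(\mu)$ norm. Martingale differences are orthogonal, so $\operatorname{Var}G=\sum_j\E s_j^2$.

The function $D_j$ is an average, over the later coordinates, of centered restrictions of $G$ to the $j$-th coordinate. A Boolean function of mean $t$ has centered norm $\sqrt{t(1-t)}$. So the triangle inequality and symmetry give $\E s_j\le\E\sqrt{t(1-t)}$.

Given $a_{<j}$, symmetry also shows that $D_j(a_i)$ is the projection of $G$ on the centered functions of $a_i$, for each $i\ge j$. These $L-j+1$ projections are orthogonal, and the conditional variance of $G$ is at most $1/4$. Hence $s_j\le1/(2\sqrt{L-j+1})$ always. The claim follows because $\sum_{i=1}^L1/(2\sqrt i)\le\sqrt L$.
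\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
We may assume that $\epsilon$ is rational. Choose an integer $c$ with $\exp(-\frac c2(1-\cos\frac{2\pi}m))\le\epsilon$. Apply Claim~\ref{cl:cover} with $K=2\sqrt{c+1}/\epsilon$, and put $L=\lceil c/\delta\rceil$. This is bounded by a constant.

The vertices are the multisets over $A$ of size $L$ or $L-1$. The measure $\nu$ is the law of $L$ independent samples from $\mu$, so the smaller multisets have measure zero. For each multiset $Z$ of size $L-1$ and each set $B$ of the coverage function, create the hyperedge
\[
\{Z\}\cup\{Z+a:a\in B\}\qquad\text{of weight }\ \epsilon\,w_B\Pr[Z],
\]
where $\Pr[Z]$ refers to $L-1$ independent samples.

In the \textsc{Yes} case, partition the vertices by their number of elements from $R$, modulo $m$. A hyperedge is split only if its set $B$ meets $R$, so each class has cut at most $\epsilon F(R)=\epsilon$. Under $\nu$ the count is binomial with parameters $L$ and $\delta$. For an $m$-th root of unity $z\ne1$,
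\[
|1-\delta+\delta z|^L=\big(1-2\delta(1-\delta)(1-\operatorname{Re}z)\big)^{L/2}\le\epsilon .
\]
By Fourier inversion, each class has measure within $\epsilon$ of $1/m$.

In the \textsc{No} case fix $T\subseteq U$. Put $T_Z=\{a:Z+a\in T\}$ and $t_Z=\mu(T_Z)$. If $Z\notin T$, a hyperedge at $Z$ is split when $B$ meets $T_Z$. If $Z\in T$, it is split when $B$ meets $A\setminus T_Z$. Both sets have measure at least $t_Z(1-t_Z)$. By Claims~\ref{cl:cover} and~\ref{cl:iso},
\[
\cut(T)\ge\frac{\epsilon K}{\sqrt\delta}\,\E_Z\sqrt{t_Z(1-t_Z)}\ge\frac{\epsilon K}{\sqrt{\delta L}}\,\nu(T)(1-\nu(T))\ge2\nu(T)(1-\nu(T)).
\]
This is at least $\min\{\nu(T),1-\nu(T)\}$.
\end{proof}

\section{From $3$-coloring to a parity test}\label{sec:pcp}

It remains to prove Theorem~\ref{thm:pcp}. The plan is taken from \cite{OAI}: encode a table by matrix minors, test it along rank-one directions that come from the Garcia--Stichtenoth tower, correct it along most directions, and use a parity test whose queries mix. We give a complete version that provides property (c).

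\begin{fact}[\cite{GS,SAKSD}; see also {\cite[Section 2]{OAI}}]\label{fact:ag}
Let $\lambda>0$ and let $q$ be a sufficiently large power of $4$. Given $d$, one can compute in time $2^{O(d)}$ a list of $O(d)$ non-zero vectors in $\F_q^d$ that contains the standard basis and has the following property. Every quadratic form vanishes either on the whole list or on at most a $\lambda$ fraction of it.
\end{fact}

Indeed, let $N\ge d$ be the least positive power of $\sqrt q$ of that size. The tower has a curve of genus at most $N$ with $(\sqrt q-1)N$ rational points besides a point $P_\infty$. The list consists of the evaluation vectors of $d$ independent functions from $L(2NP_\infty)$, after changing basis and deleting zero vectors. A quadratic form in these functions is zero or has at most $4N$ zeros.

Fix $\lambda=2^{-100}$, and a field $\F=\F_q$ as in Fact~\ref{fact:ag} with $q\ge1000/\lambda$. After adding isolated vertices, the input graph has vertex set $\{0,1\}^d$, where $d$ is logarithmic in its size. Let $X$ be the span of the matrices $vv^{\mathsf T}$, for $v$ in the list. It contains all diagonal $d\times d$ matrices. It has dimension $O(d)$, and hence polynomial size. Let $Y=X^2$, viewed as a space of block diagonal $2d\times2d$ matrices. Let $\D$ be the law of $c\,vv^{\mathsf T}$, where $v$ is uniform in the list and $c$ is uniform in $\F\setminus\{0\}$.

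Write $\chi(z)=(-1)^{\operatorname{Tr}z}$ for $z\in\F$. The \emph{bias} of a random vector $\sigma$ in an $\F$-vector space is the maximum of $|\E\chi(\ell(\sigma))|$ over non-zero linear forms $\ell$. The average of $\chi(c\,\ell(vv^{\mathsf T}))$ over $c$ is $1$ if $\ell(vv^{\mathsf T})=0$, and $-1/(q-1)$ otherwise. So by Fact~\ref{fact:ag}, the law $\D$ has bias at most $\lambda$, and so do its powers $\D^2$ and $\D^3$.

Multiplying by a fixed non-zero scalar does not change the bias. Conditioning on an event of probability $1-\alpha$ increases it by at most $2\alpha$. If $\sigma$ has bias at most $\lambda'$, then the operator $(Hu)(p)=\E u(p+\sigma)$, which is diagonalized by the characters, satisfies
\begin{equation}\label{eq:mix}
\|Hu\|_2\le|\E u|+\lambda'\|u\|_2,\qquad \E[u\cdot Hu]\le(\E u)^2+\lambda'\E u^2 .
\end{equation}
A scalar or vector valued function $g$ has \emph{degree at most $j$ along $\sigma$} if $t\mapsto g(p+t\sigma)$ is a polynomial of degree at most $j$ for every $p$.

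\subsection{Encoding a coloring by minors}

Let $M$ be a $2d\times2d$ matrix of indeterminates. Let $\PP_j$ be the span of the products of $j$ minors of $M$, where the empty minor is $1$. For a constant matrix $B$, every minor of $M+B$ lies in $\PP_1$, so replacing $M$ by $M+B$ does not change $\PP_j$. Directions in the support of $\D^2$ have rank two. Along them a minor has degree at most $2$, and a member of $\PP_j$ has degree at most $2j$.

For $b\in\{0,1\}^{2d}$ put $\delta_b(M)=\det(M+I+\diag b)\in\PP_1$. Since the characteristic is two, $\delta_b(\diag b')$ is $1$ for $b'=b$ and $0$ for every other $b'\in\{0,1\}^{2d}$. Multilinearity in the rows gives $\sum_b\delta_b=\det I=1$. The next claim is an analogue for minors of the zero test of Ben-Sasson and Sudan \cite{BS}.

\begin{claim}\label{cl:null}
If $\Phi\in\PP_4$ vanishes at $\diag b$ for all $b\in\{0,1\}^{2d}$, then
\[
\Phi=\sum_{i\ne j}M_{ij}G_{ij}+\sum_i(M_{ii}^2+M_{ii})G_{ii}\qquad\text{with all }G_{ij}\in\PP_6 .
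\]
\end{claim}
\begin{proof}
As $\Phi=\sum_b\delta_b\Phi$, it suffices to write each $\delta_b\Phi$ in this form. Let $N=M+\diag b$, and express $\Phi$ through products of four minors of $N$. The constant term is zero. Expanding one non-empty minor of each product along a row gives $\Phi=\sum_{i,j}N_{ij}Q_{ij}$ with $Q_{ij}\in\PP_4$.

For $i\ne j$ we have $N_{ij}=M_{ij}$, so $\delta_bN_{ij}Q_{ij}$ has the required form. For a diagonal term, expand $\delta_b=\det(N+I)$ along row $i$, with cofactors $C_{ij}\in\PP_1$. Since $N_{ii}(N_{ii}+1)=M_{ii}^2+M_{ii}$, we get
\[
\delta_bN_{ii}Q_{ii}=(M_{ii}^2+M_{ii})\,C_{ii}Q_{ii}+\sum_{j\ne i}M_{ij}\,C_{ij}N_{ii}Q_{ii}.\qedhere
\]
\end{proof}

On $Y$, the off-diagonal entries span a space of linear forms of dimension $O(d)$. Let $h_1,\dots,h_{D-1}$ consist of a basis of this space and the $2d$ functions $M_{ii}^2+M_{ii}$. Then $D=O(d)$, and each $h_l$ has degree at most two and vanishes on the diagonal $0/1$ matrices.

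For vertices $b,b'$ let $P_{bb'}(x,x')$ be $x^3+1$ if $b=b'$, be $x^2+xx'+x'^2$ if $bb'$ is an edge, and be zero otherwise. The field $\F$ contains three cube roots of unity. So the graph is $3$-colorable if and only if there are $c_b\in\F$ with $P_{bb'}(c_b,c_{b'})=0$ for all $b,b'$. Put $P(M;x,x')=\sum_{b,b'}\delta_{(b,b')}(M)P_{bb'}(x,x')$. For a table $\pi=(\pi_0,\dots,\pi_{D-1}):Y\to\F^D$, consider the identity
\begin{equation}\label{eq:id}
P\big((M_1,M_2);\ \pi_0(M_1,M_3),\ \pi_0(M_2,M_3)\big)=\sum_{l\ge1}h_l(M_1,M_2)\,\pi_l(M_1,M_2).
\end{equation}

\begin{claim}\label{cl:enc}
If some table satisfies \eqref{eq:id} on all of $X^3$, then the graph is $3$-colorable. Conversely, a $3$-colorable graph has such a table of degree at most $12$ along every direction in the support of $\D^2$.
\end{claim}
\begin{proof}
For the first part put $c_b=\pi_0(\diag b,0)$, and evaluate \eqref{eq:id} at $(\diag b,\diag b',0)$.

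For the second part take a solution $(c_b)$, and let $\psi(N)=\sum_bc_b\det(N+I+\diag b)$ for $d\times d$ matrices $N$. Let $M_1,M_2$ be the diagonal blocks of $M$. Then $\Phi=P(M;\psi(M_1),\psi(M_2))$ lies in $\PP_4$ and vanishes on the diagonal $0/1$ matrices. By Claim~\ref{cl:null}, on $Y$ it equals $\sum_lh_l\pi_l$ for some $\pi_l\in\PP_6$. Put $\pi_0(M_1,M_2)=\psi(M_1)$.
\end{proof}

\subsection{Distance and correction}

\begin{claim}\label{cl:dist}
Let $\sigma$ be a random vector in $X^3$ with bias at most $1/10$. Suppose that $\Phi:X^3\to\F$ is not identically zero, and has degree at most $38$ along every value of $\sigma$. Then $\Phi$ is non-zero on more than half of $X^3$.
\end{claim}
\begin{proof}
Let $u$ be the indicator of the support of $\Phi$, and let $\alpha=\E u>0$. On a line through a point of the support in direction $\sigma$, at most $38$ parameters give a zero. For uniform $t\ne0$, \eqref{eq:mix} gives $0.9\alpha\le\E\,u(p)u(p+t\sigma)\le\alpha^2+0.1\alpha$. Hence $\alpha\ge0.8$.
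\end{proof}

Call $(p,\sigma)$ \emph{bad} for a table $\pi$ if $t\mapsto\pi(p+t\sigma)$ is not a polynomial of degree at most $12$. The next proof combines the commutation argument of Rubinfeld and Sudan \cite{RS} with a local minimality argument of the kind used in \cite{DELLM}.

\begin{claim}\label{cl:corr}
Let $0<\theta\le\lambda$. Suppose that $(p,\sigma)$ is bad for $\pi$ with probability at most $\theta^2$, for uniform $p\in Y$ and $\sigma\sim\D^2$. Then there are a set $\Sigma$ of directions of probability at least $1-\theta$, and a table $g$ differing from $\pi$ on at most a $\theta$ fraction of $Y$, such that $g$ has degree at most $12$ along every $\sigma\in\Sigma$.
\end{claim}
\begin{proof}
Let $\Sigma$ be the set of directions in the support for which at most a $\theta$ fraction of the points are bad. By Markov's inequality it has probability at least $1-\theta$. Sample $s=(\sigma,t_1,\dots,t_{13})$, where $\sigma$ is conditioned on $\Sigma$ and the $t_i$ are uniform distinct non-zero scalars. Each $t_i\sigma$ has the same law, of bias at most $3\lambda$. Let $H$ be its averaging operator. Define
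\[
\Delta_sg(p)=g(p)-\sum_{i=1}^{13}c_i\,g(p+t_i\sigma),
\]
where the $c_i$ are the Lagrange coefficients for extrapolating from $t_1,\dots,t_{13}$ to $0$. Thus $\Delta_sg(p)=0$ exactly when these $14$ values fit a polynomial of degree at most $12$.

Choose $g$ to minimize $\Pr_{p,s}[\Delta_sg(p)\ne0]+\Pr_p[g(p)\ne\pi(p)]$. Comparing with $\pi$ shows that both terms are at most $\theta$. Write $\phi_s=\Delta_sg$, and put
\[
w(p)=\Pr_s[\phi_s(p)\ne0],\qquad\alpha_s=\Pr_p[\phi_s(p)\ne0],\qquad\alpha=\E w=\E\alpha_s .
\]
Then $\alpha\le\theta$, and $\alpha_s\le\theta+14\theta$ for every $s$. It suffices to show that $\alpha=0$.

A check involves $14$ distinct points, and its law is the same whichever of them is taken as the base point. So the checks through $p$ contribute $14w(p)/|Y|$ to the objective. Subtracting a vector $v\ne0$ from $g(p)$ replaces $w(p)$ by $\Pr_s[\phi_s(p)\ne v]$, and increases the second term by at most $1/|Y|$. Minimality gives $\Pr_s[\phi_s(p)=v]\le\Pr_s[\phi_s(p)=0]+1/14$, and so $\Pr_s[\phi_s(p)=v]\le3/4$. For an independent copy $s'$ of $s$ it follows that
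\begin{equation}\label{eq:dis}
w(p)/4\le\Pr_{s,s'}\big[\phi_s(p)\ne0\text{ and }\phi_s(p)\ne\phi_{s'}(p)\big].
\end{equation}

The operators $\Delta_s$ commute, so $\Delta_{s'}\phi_s=\Delta_s\phi_{s'}$. Hence, if $\phi_s(p)\ne\phi_{s'}(p)$, then one of the $13$ vectors $\phi_s(p+t_i'\sigma')$ or one of the $13$ vectors $\phi_{s'}(p+t_i\sigma)$ is non-zero. We use this twice.

First, \eqref{eq:dis} gives $w\le104\,Hw$ pointwise. By \eqref{eq:mix}, $\|w\|_2\le104(\alpha+3\lambda\|w\|_2)$, and so $\|w\|_2\le208\alpha$.

Second, average \eqref{eq:dis} over $p$, this time keeping the condition $\phi_s(p)\ne0$. Apply \eqref{eq:mix} to the first $13$ events and the Cauchy--Schwarz inequality to the other $13$. This yields
\[
\frac\alpha4\le13\,\E_s[\alpha_s^2+3\lambda\alpha_s]+13\sqrt\alpha\,\|w\|_2\le13\alpha\big(15\theta+3\lambda+208\sqrt\theta\big).
\]
Since $\theta\le\lambda=2^{-100}$, this forces $\alpha=0$.
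\end{proof}

\subsection{The two tests}

Let $\Omega=Y\times\F^D$, which has polynomial size. The encoding of a table $\pi$ is $y(p,a)=\chi(\langle a,\pi(p)\rangle)$.

\emph{Parity test.} Sample a uniform $p\in Y$, a direction $\sigma\sim\D^2$, and uniform distinct $t_1,\dots,t_{27}\in\F$. Put $p_i=p+t_i\sigma$. Sample $a_1,\dots,a_{27}\in\F^D$ uniformly subject to $\sum_it_i^ja_i=0$ for $j=0,\dots,12$. The queries are $\omega_i=(p_i,a_i)$. Any $14$ of the $a_i$ can be chosen freely, so each query is uniform.

\emph{Identity test.} Sample uniform $M_1,M_2,M_3\in X$. Identity \eqref{eq:id} depends on the table through three scalars of the form $\langle a,\pi(p)\rangle$, each with a uniform $p$. Such a scalar is determined by the signs $\chi(\langle ca,\pi(p)\rangle)$, where $c$ runs over a basis of $\F$ over $\F_2$. Read each sign as $y(p,a')\,y(p,a'+ca)$, with a fresh uniform $a'$. Accept if the resulting scalars satisfy \eqref{eq:id}. This makes $\kappa=6\log_2q$ uniform queries.

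We analyze the parity test by Fourier expansion, as in \cite{BCHKS}. Write a function $g:\F^D\to\R$ as $g(a)=\sum_z\hat g(z)\chi(\langle a,z\rangle)$. For fixed $t_1,\dots,t_{27}$, the mean of $\prod_i\chi(\langle a_i,z_i\rangle)$ is $1$ if $z_i=\xi(t_i)$ for some $\F^D$-valued polynomial $\xi$ of degree at most $12$, and is $0$ otherwise. Summing over these polynomials,
\begin{equation}\label{eq:four}
\E_a\prod_{i=1}^{27}g_i(a_i)=\sum_\xi\prod_{i=1}^{27}\hat g_i(\xi(t_i)).
\end{equation}
Moreover, for every index $i_0$,
\begin{equation}\label{eq:cs}
\sum_\xi\prod_{i\ne i_0}|\hat g_i(\xi(t_i))|\le\prod_{i\ne i_0}\|g_i\|_2 .
\end{equation}
To see this, split the $26$ indices into two sets of $13$. The values on either set parametrize $\xi$, so \eqref{eq:cs} follows from the Cauchy--Schwarz inequality and Parseval's identity.

\begin{proof}[Proof of Theorem~\ref{thm:pcp}]
For (a), encode the table given by Claim~\ref{cl:enc}.

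For (b), suppose that $y$ fails each test with probability at most $\gamma$. Below, $o(1)$ denotes a quantity that tends to zero with $\gamma$, at a rate that depends on $q$ but not on the graph. Let $\pi(p)$ be the frequency of a Fourier coefficient of $y(p,\cdot)$ of largest absolute value. Let $\tau(p)$ be that absolute value and $s(p)$ its sign. By \eqref{eq:four} and \eqref{eq:cs},
\[
1-2\gamma\le\E\prod_iy(\omega_i)\le\E\tau .
\]
So $y'(p,a)=s(p)\chi(\langle a,\pi(p)\rangle)$ differs from $y$ on at most a $\gamma$ fraction of $\Omega$. It therefore fails each test with probability $o(1)$.

If $(p,\sigma)$ is bad for $\pi$, then for at least one choice of the $t_i$ the values $\pi(p_i)$ fit no polynomial of degree at most $12$. For that choice $y'$ fails the parity test with probability $1/2$. As $q$ is fixed, bad pairs have probability $o(1)$. In the identity test the signs $s(p)$ cancel, so $\pi$ satisfies \eqref{eq:id} on a $1-o(1)$ fraction of $X^3$.

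Apply Claim~\ref{cl:corr} with $\theta=o(1)$. The resulting table $g$ also satisfies \eqref{eq:id} on a $1-o(1)$ fraction of $X^3$. Sample $(\sigma_1,\sigma_2,\sigma_3)\sim\D^3$, conditioned on $(\sigma_1,\sigma_2)$, $(\sigma_1,\sigma_3)$ and $(\sigma_2,\sigma_3)$ all lying in $\Sigma$. This law has bias at most $\lambda+o(1)$. Along its directions, the difference of the two sides of \eqref{eq:id} for $g$ has degree at most $2+3\cdot12=38$. If $\gamma$ is a small enough constant, Claim~\ref{cl:dist} shows that the difference vanishes everywhere. By Claim~\ref{cl:enc} the graph is $3$-colorable.

For (c), fix a non-empty $I$ of even size. Since $27$ is odd, there is an index $i_0\notin I$. Apply \eqref{eq:four} with $g_i=u(p_i,\cdot)$ for $i\in I$ and $g_i=1$ otherwise. A polynomial $\xi\ne0$ contributes only if $\xi(t_{i_0})=0$. Given $p$, $\sigma$ and the other $t_i$, this has probability at most $12/(q-26)$. By \eqref{eq:cs}, the expected total contribution of these polynomials is at most
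\[
\frac{12}{q-26}\ \E\prod_{i\in I}\|u(p_i,\cdot)\|_2\le\frac{12}{q-26}\ \E u^2 .
\]
Here we bounded all but two factors by $1$ and used the Cauchy--Schwarz inequality.

The polynomial $\xi=0$ contributes $W=\prod_{i\in I}\bar u(p_i)$, where $\bar u(p)=\E_au(p,a)$. For any fixed values of the $t_i$ we have $\E|W|\le\E u^2$ in the same way. So replacing distinct $t_i$ by independent ones changes $\E W$ by at most $(27^2/q)\E u^2$. For independent $t_i$, the evenness of $|I|$ and \eqref{eq:mix} give
\[
\E W=\E_{p,\sigma}\big(\E_t\bar u(p+t\sigma)\big)^{|I|}\le\E_{p,\sigma}\big(\E_t\bar u(p+t\sigma)\big)^2\le(\E u)^2+\Big(\lambda+\frac1q\Big)\E u^2 .
\]
Since $q\ge1000/\lambda$, altogether $\E\prod_{i\in I}u(\omega_i)\le(\E u)^2+2\lambda\E u^2$. There are fewer than $2^{26}$ sets $I$, and (c) follows.
\end{proof}

\section{Conclusion and open problems}

We showed that the oracle thresholds of $4/3$ and $2$ for submodular partitioning persist when the function comes from an explicitly given matroid. The reason is that a near decomposition of a matroid can be hidden from efficient algorithms, even when the only alternative is the uniform matroid.

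Several questions remain. Our reductions to matrices are randomized, and it would be good to derandomize them. Our hard instances are uniform or nearly so, and the method does not determine the threshold for graphic matroids or for the graph coverage function considered in \cite{San,CW}. Finally, the pair \eqref{eq:pair} remains indistinguishable by polynomially many queries when $\epsilon$ is a small negative power of $n$. If Theorem~\ref{thm:main} holds in that range, then the polynomial oracle lower bounds of \cite{SF} for submodular balanced cut also have counterparts for explicit matroids.

\end{document}
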